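\documentclass[letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{The complexity of learning\\ probabilistic lists and softmax heads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic decision lists were introduced in 1990, and it has remained open whether they can be learned in polynomial time under arbitrary input distributions. We study this problem together with its analogue for a softmax attention head. We first obtain linear programming algorithms. Over $n$ Boolean features and at accuracy $1/n$, they learn a softmax head with logit range $R$ in time $\poly(n,e^R)$, and a list with $s$ rules in time $n^{O(1+(s/\log n)^{1/3})}$. We then construct a dual certificate on which these relaxations fail, and turn it into hard learning problems. For statistical query algorithms, this shows that both exponents are optimal up to constant factors until the complexity reaches $n^{\Theta(\log n/\log\log n)}$. For arbitrary algorithms, it shows that a polynomial-time learner would solve Learning Parity with Noise (LPN) in dimension $N$ in time $2^{\widetilde O(N^{3/4})}$. The answer to the open problem is therefore negative: unconditionally for statistical queries, and in general under subexponential hardness of LPN.
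\end{abstract}

\section{Introduction}
A decision list scans a sequence of Boolean tests and acts on the first one that holds. Deterministic lists are learnable in polynomial time under every input distribution \citep{rivest}. \citet{ks} and \citet{yamanishi} introduced the probabilistic version, in which each rule carries its own probability of a positive label. Polynomially many samples suffice to learn this model. The difficulty is computational, since a correct first rule can no longer be recognized by the purity of its labels.

Early work resolved special cases. \citet{ks} gave a polynomial-time algorithm for lists whose probabilities get monotonically closer to a known constant along the list. \citet{aiello} allowed arbitrary probabilities but required uniform inputs. The method of \citet{yamanishi} covers the general case but is not computationally efficient. Since a list is a linear combination of conjunctions, one can also use agnostic learners for conjunctions, the fastest of which takes time $2^{\widetilde O(n^{1/3})}$ \citep{dkr}. To our knowledge, neither a polynomial-time algorithm nor a superpolynomial lower bound was known for the general problem.

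A second group of papers proved that halfspaces are hard to learn under Massart noise \citep{ckmy,dk,dkmr}. These results do not apply to probabilistic lists. They use halfspaces that need not be lists, and they let the noise rate vary freely with the input. In our problem the noise rate must be constant on each rule.

More recently, algorithms have been developed for learning softmax attention, of which a list is the zero-temperature limit. They rely on a specific input distribution \citep{chenli} or on value queries \citep{bhatt,kim}. \citet{enm} took a different route. They replaced the softmax weights by a free point of the unit simplex and merged these weights with the values. Training then becomes convex, and its dual constraint reduces to one correlation test per token. Their weights do not depend on the input, so their theorems concern an alternative to attention, and they do not address learnability.

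In this paper, we apply their change of variables to genuine heads. Correlation tests resembling theirs control the prediction error of heads and lists, up to a factor that grows with the logit range or the length of the list. We then show that this loss is intrinsic: a dual vector that passes the tests can be made into a problem that is hard for other algorithms as well.

\subsection{Contributions}
Our results, also listed in Table~\ref{tab:results}, are the following.
\begin{itemize}[leftmargin=*]
\item We learn a softmax head from noisy labels, under any input distribution, with one linear program (Theorem~\ref{thm:head}). We also learn lists with arbitrary probabilities (Theorem~\ref{thm:list}).
\item We prove matching statistical query lower bounds (Theorem~\ref{thm:sq}). In this model, polynomial complexity is possible for length or logit range $O(\log n)$ and impossible for $\omega(\log n)$.
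\item We show that no polynomial-time algorithm learns probabilistic decision lists, or a single softmax head, unless LPN can be solved in time $2^{\widetilde O(N^{3/4})}$ (Theorem~\ref{thm:lpn}). The learner may use any hypothesis representation, and it only has to classify nearly optimally.
\end{itemize}

\begin{table}[t]
\centering
\caption{Complexity of distribution-free learning at accuracy $\eps=1/n$.}\label{tab:results}
\small
\begin{tabular}{lcc}
\toprule
Class & Time & Statistical query lower bound\\
\midrule
Heads, $16\log n\le R\le \log^2 n/\log\log n$ & $e^{O(R)}$ & $e^{\Omega(R)}$\\
Lists, $136\log n\le s\le \log^4 n/(\log\log n)^3$ & $n^{O((s/\log n)^{1/3})}$ & $n^{\Omega((s/\log n)^{1/3})}$\\
All lists & $2^{O(n^{1/3}\log^{2/3}n)}$ & $n^{\Omega(\log n/\log\log n)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\one[\cdot]$ for an indicator, and $\Delta$ for the unit simplex in $\mathbb R^n$. The symbol $\log$ has base two. For a bit string $\omega$ and a set $I$ of its coordinates, $\chi_I(\omega)=(-1)^{\sum_{i\in I}\omega_i}$. For a vector $a$ of nonnegative integers, $|a|=\max_i a_i$ is called its \emph{level}. Densities on finite sets are relative to the uniform distribution.

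\section{Probabilistic lists and attention heads}
Examples $(\x,y)\in\{0,1\}^n\times\{\pm1\}$ are drawn independently from an unknown distribution. The marginal of $\x$ is arbitrary, and $F(\x)=\E[y\mid\x]$ has one of two forms.

A \emph{literal} is $x_i$, $1-x_i$, or the constant $1$. A \emph{list} with $s$ rules consists of literals $u_1,\dots,u_s$, with $u_s\equiv1$, and values $v_r\in[-1,1]$. It computes
\[
F(\x)=v_r,\qquad r=\min\{j:u_j(\x)=1\}.
\]
A \emph{head} with logit range $R$ is defined on $\x\neq\mathbf0$ by
\begin{equation}\label{eq:head}
F(\x)=\frac{\sum_i q_iv_ix_i}{\sum_i q_ix_i},\qquad v_i\in[-1,1],\quad q_i>0,\quad \frac{\max_i q_i}{\min_i q_i}\le e^R .
\end{equation}
This covers a softmax attention head with bounded scalar values over a finite vocabulary, with any positional encoding: take one feature for each triple (query token, position, token). A similar linear-fractional form is used by \citet{visw} to study expressivity. A list of unnegated literals is the limit of \eqref{eq:head} as the ratios between successive weights grow.

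Following \citet{ks}, we distinguish two goals, each to be met with probability at least $2/3$. An algorithm \emph{learns a model} if it outputs $G$ with $\E|G-F|\le\eps$. It \emph{learns a classifier} if it outputs a $\pm1$-valued $h$ whose error is within $\eps$ of the Bayes error, that is,
\begin{equation}\label{eq:rule}
\E[y\,h(\x)]\ge\E|F|-2\eps .
\end{equation}
The output must be evaluable within the running time. The sign of an accurate model satisfies \eqref{eq:rule}. Our algorithms learn models, and our lower bounds hold even for classifiers.

A \emph{statistical query} (SQ) algorithm \citep{kearns} submits functions $\phi(\x,y)\in[-1,1]$ and receives $\E\phi$ up to an adversarial error $\tau$, the tolerance. Any $T$ such queries can be answered from $\poly(T,1/\tau)$ examples. The \emph{SQ complexity} of a problem is the least $T$ for which $T$ queries of tolerance $1/T$ suffice.

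\section{Convex learning of heads and lists}
As in \citet{enm}, let the weights $\q$ range over $\Delta$, and merge them with the values by setting $z_i=q_iv_i$. The pairs $(\q,\z)$ form a convex set, and for any residual $\xi$,
\begin{equation}\label{eq:vertex}
\max_{\q\in\Delta,\ |z_i|\le q_i}\E[\xi\,\z^\top\x]=\max_i\big|\E[\xi x_i]\big| .
\end{equation}
Thus, a residual that is uncorrelated with each token is uncorrelated with the whole relaxed model. For heads, we use this with products of a few features in the role of tokens.

\subsection{Convex optimization for a softmax head}
The denominator in \eqref{eq:head} depends on the input, so least squares is not convex in $(\q,\z)$. We therefore multiply the residual by the denominator, a classical step in fractional programming \citep{charnes}. With $\kappa=3^{-\lceil R\rceil}/n$, this gives the linear program
\begin{equation}\label{eq:lp}
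\min_{\q\in\Delta,\ q_i\ge\kappa,\ |z_i|\le q_i}\ \mathcal J(\q,\z),\qquad
\mathcal J(\q,\z):=\max_{j,k}\Big|\E\big[(y\,\q^\top\x-\z^\top\x)\,x_jx_k\big]\Big| .
\end{equation}

\begin{theorem}\label{thm:head}
Let $F$ be a head with logit range $R$. Then \eqref{eq:lp} has value zero, and every feasible point satisfies
\begin{equation}\label{eq:calib}
\E\Big(F(\x)-\frac{\z^\top\x}{\q^\top\x}\Big)^2\le 2\kappa^{-3}\mathcal J(\q,\z).
\end{equation}
Consequently, a model of $F$ can be learned with time and SQ complexity $\poly(n,e^R,1/\eps)$.
\end{theorem}

The learned model is itself a softmax head, with logits $\ln q_i$ and values $z_i/q_i$.

\subsection{Extension to decision lists}
A list has infinite logit range, so Theorem~\ref{thm:head} does not apply directly. However, to accept a rule we only need to certify that $F$ is nearly constant where the rule fires. The next lemma does this through correlation tests. Its proof adapts the degree--weight tradeoff of \citet{klivans} for deterministic lists.

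\begin{lemma}\label{lem:test}
Let $d=\lceil(s/\log n)^{1/3}\rceil$. There are $D=O(d)$ and $W=n^{O(d)}$ such that, for every list $F$ with at most $s$ rules, every $\mu\in\mathbb R$ and every $U\subseteq\{0,1\}^n$,
\[
\E\big[|F-\mu|\,\one[\x\in U]\big]\le W\max_{|I|\le D}\Big|\E\big[(y-\mu)\chi_I(\x)\one[\x\in U]\big]\Big| .
\]
\end{lemma}

Minimizing the right-hand side over $\mu$ is again a linear program. Solving it for one rule at a time yields the following result.

\begin{theorem}\label{thm:list}
A model of any list with at most $s$ rules can be learned with time and SQ complexity $n^{O(1+(s/\log n)^{1/3})}\poly(1/\eps)$. The output is a list.
\end{theorem}

\section{Limits of efficient learning}
Both algorithms stop being polynomial once $R$ or $s$ grows faster than $\log n$. We first exhibit the obstruction in the dual, and then show that other algorithms face it too.

\subsection{A dual certificate}
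Consider $K$ slots, each holding a level in $\{0,\dots,L\}$, and a hard head that reports the parity of the highest level. We want a dual vector that has the signs of this head but no correlation with any function of $d$ slots.

\begin{lemma}\label{lem:dual}
Let $d,L\ge1$ and $b\ge2$ be integers, $K=8bd^2$ and $\mathcal A=\{0,\dots,L\}^K$. There is $c:\mathcal A\to\mathbb Q$, computable in time $\poly(|\mathcal A|)$, such that
\begin{enumerate}[label=(\roman*)]
\item $\sum_a c(a)\phi(a)=0$ whenever $\phi$ depends on at most $d$ coordinates;
\item $c(0)=1$, and $(-1)^{\ell}c(a)\ge b^{-\ell}/(2|\mathcal A|)$ whenever $|a|=\ell<L$;
\item $\sum_{|a|=\ell}|c(a)|\le\frac32 b^{1-\ell}$ for $1\le\ell\le L$. In particular, $\sum_a|c(a)|\le4$.
\end{enumerate}
\end{lemma}

The signs can be wrong only at level $L$, which has exponentially small mass. The construction follows the lower bound of \citet{beigel} for ODD-MAX-BIT and its dual treatment by \citet{thaler}, using the dual polynomial for OR of \citet{spalek} and \citet{bun}. For our reduction it matters that all levels share the same $K$ slots, and that (ii) holds at every point below level $L$.

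\subsection{Statistical query algorithms}
The certificate alone does not give a hard problem. If we draw $a$ in proportion to $|c(a)|$ and label it by the sign of $c(a)$, we essentially obtain a deterministic list, and these are learnable. The reason is that the input marginal reveals the order of the rules.

We therefore put a few rules of value zero at the top of the list, and call them the \emph{mask}. Examples caught by the mask contribute nothing to correlations with the label. We are free to distribute them so that the marginal looks uniform on every $d$ slots.

\begin{theorem}\label{thm:sq}
Let $n$ be sufficiently large, let $2\le d\le\log n$ be an integer, and let $\eps=(\log n)^{-5d}$. Learning a classifier has SQ complexity greater than $n^{d/8}$ for each of the following classes:
\begin{enumerate}[label=(\alph*)]
\item lists with at most $17d^3\log n$ rules and values in $\{-1,0,1\}$;
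\item heads with logit range $8d\log n$.
\end{enumerate}
\end{theorem}

We have $\eps\ge1/n$ whenever $d\le\log n/(5\log\log n)$. Taking the largest such $d$ allowed by $s$ or $R$, and comparing with Theorems~\ref{thm:head} and~\ref{thm:list}, gives the next statement.

\begin{corollary}
At accuracy $1/n$ and in the ranges of Table~\ref{tab:results}, the SQ complexity is $n^{\Theta((s/\log n)^{1/3})}$ for lists and $e^{\Theta(R)}$ for heads. For unrestricted lists it is $n^{\Omega(\log n/\log\log n)}$.
\end{corollary}

\subsection{Extension to arbitrary algorithms}
Fix a rational noise rate $\eta\in(0,1/2)$. In LPN, an oracle returns pairs $(\w,\zeta)$ with $\w$ uniform in $\F_2^N$. One must decide whether $\zeta$ is an independent uniform bit, or equals $\langle\w,f\rangle$ flipped with probability $\eta$ for an unknown $f\in\F_2^N$. The best bound we know of for this problem is $2^{O(N/\log N)}$ time \citep{bkw}.

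\begin{theorem}\label{thm:lpn}
Suppose that some algorithm learns classifiers for lists with $O(\log^2n)$ rules in time $\poly(n,1/\eps)$, or for heads in time $\poly(n,R,1/\eps)$. Then LPN can be solved in time $2^{O(N^{3/4}(\log N)^{1/4})}$.
\end{theorem}

The main difficulty is that a reduction does not know which rule fires on the examples it creates, yet it must make the label mean constant on each rule. This mean is a ratio of two densities, and we generate them separately. The numerator is proportional to $c$. By Lemma~\ref{lem:dual}(i) it contains only long parities, which LPN samples can supply. For the denominator, we use further samples to tie the mask to the slots, so that passing the mask reweights the slots by a function of our choice. Lemma~\ref{lem:dual}(ii) keeps the required weights small enough.

In the hard lists of Theorems~\ref{thm:sq} and~\ref{thm:lpn}, $|v_r|$ is nondecreasing in $r$. Lists with nonincreasing $|v_r|$ are learnable by \citet{ks}. Hence, reversing their condition already makes the problem hard.

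\section{Conclusion}
We studied probabilistic decision lists. Linear programming gives distribution-free algorithms for lists and softmax heads, and a dual certificate gives lower bounds that answer the question of polynomial-time learnability in the negative.

The results have three limitations. First, Theorem~\ref{thm:lpn} needs subexponential hardness of LPN. Some assumption is unavoidable, since lists are learnable if $\mathrm P=\mathrm{NP}$, but a weaker one may suffice. Second, our lower bounds use an accuracy that shrinks with $n$, and they leave the case of constant $\eps$ open. Third, for lists of linear length there remains a gap between $n^{\Omega(\log n/\log\log n)}$ and $2^{\widetilde O(n^{1/3})}$.

\appendix
\section{Proofs of the results in the main paper}

\subsection{Proof of Theorem \ref{thm:head}}
Normalize the true weights so that $\q^*\in\Delta$, and let $z_i^*=q_i^*v_i$. Then $q_i^*\ge e^{-R}/n\ge\kappa$, so $(\q^*,\z^*)$ is feasible. Its residual has conditional mean zero, so $\mathcal J(\q^*,\z^*)=0$.

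For a feasible $(\q,\z)$, let $G=\z^\top\x/\q^\top\x$ and
\[
\phi(\x)=(\z^{*\top}\x)(\q^\top\x)-(\z^\top\x)(\q^{*\top}\x)=(\q^{*\top}\x)(\q^\top\x)(F-G).
\]
This is a linear combination of the products $x_jx_k$, with coefficients of total absolute value at most $2$. Since $\x\ne\mathbf0$, both $\q^\top\x$ and $\q^{*\top}\x$ are at least $\kappa$. Applying \eqref{eq:vertex} to the products gives
\[
2\mathcal J(\q,\z)\ge\E\big[(y\,\q^\top\x-\z^\top\x)\phi\big]
=\E\big[(\q^{*\top}\x)(\q^\top\x)^2(F-G)^2\big]\ge\kappa^3\E(F-G)^2,
\]
which is \eqref{eq:calib}.

Now estimate the $2n^3$ moments $\E[x_ix_jx_k]$ and $\E[yx_ix_jx_k]$ with tolerance $\tau=\kappa^3\eps^2/8$. The estimated objective is within $2\tau$ of $\mathcal J$ on the feasible set. Its minimizer therefore has $\mathcal J\le4\tau$, and \eqref{eq:calib} gives $\E(F-G)^2\le\eps^2$. \hfill\qed

\subsection{Proof of Lemma \ref{lem:test}}
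We use two published facts. A quantum algorithm can find the position of the minimum of $k$ distinct numbers, with probability at least $1/2$, using $O(\sqrt k)$ queries \citep{durr}. The probability of each output of a $T$-query quantum algorithm is a polynomial of degree at most $2T$ in the input bits \citep{beals}.

Given $\omega\in\{0,1\}^k$, run the first algorithm twice on the numbers $r+k(1-\omega_r)$, $r\in[k]$, and keep the better answer. We obtain polynomials $P_1,\dots,P_k$ of degree $O(\sqrt k)$ that form a probability vector at every $\omega$, with $P_r(\omega)\ge3/4$ when $r$ is the position of the first one. Only the existence of these polynomials is needed.

Choose $\sigma_r\in\{\pm1\}$ with $\sigma_r(v_r-\mu)=|v_r-\mu|$. Split the list into $B\le d\log n+1$ consecutive blocks of at most $d^2$ rules. For block $j$, let $p_j=\sum_r\sigma_ru_rP_r$, where $r$ ranges over the block and $P_r$ is evaluated on the literals of the block. Then $p_j$ has degree at most $D=O(d)$, and $|p_j|\le1$. It vanishes if no literal of the block holds. If $u_r$ is the first one that holds, then $\sigma_rp_j\ge3/4-1/4=1/2$.

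Let $\phi=2\sum_j4^{B-j}p_j$. If the first rule that fires is rule $r$, in block $j$, then
\[
\sigma_r\phi(\x)\ge4^{B-j}-\tfrac23\big(4^{B-j}-1\big)\ge1 .
\]
Hence $|F-\mu|\le(F-\mu)\phi$ everywhere. Also $|\phi|\le4^B$, so $\phi$ is a combination of at most $(n+1)^D$ characters $\chi_I$ with $|I|\le D$, each with a coefficient of magnitude at most $4^B$. Multiplying by $\one[\x\in U]$ and taking expectations proves the claim with $W=4^B(n+1)^D$. \hfill\qed

\subsection{Proof of Theorem \ref{thm:list}}
Let $\tau=\eps/(4W(2n+1))$, and start with an empty list. In each round, let $U$ be the set of inputs on which no chosen literal holds. For every unused literal $u$ and every $|I|\le D$, estimate $\E[yu\chi_I\one[\x\in U]]$ and $\E[u\chi_I\one[\x\in U]]$ with tolerance $\tau$. Append the rule $(u,\mu)$, with $\mu\in[-1,1]$, that minimizes the resulting estimate of
\begin{equation}\label{eq:round}
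\max_{|I|\le D}\big|\E[(y-\mu)\,u\,\chi_I\,\one[\x\in U]]\big| .
\end{equation}
Stop when the constant literal is chosen. This takes at most $2n+1$ rounds.

In any round, let $u_r$ be the first literal of the target list that is still unused. All earlier target literals vanish on $U$, so $F=v_r$ on $U\cap\{u_r=1\}$, and \eqref{eq:round} is zero at $(u_r,v_r)$. The estimates of \eqref{eq:round} have error at most $2\tau$, so its value at the chosen rule is at most $4\tau$. By Lemma~\ref{lem:test}, the region $U\cap\{u=1\}$ contributes at most $4\tau W$ to $\E|F-G|$, where $G$ is the output list. These regions partition the inputs, so $\E|F-G|\le\eps$. \hfill\qed

\subsection{Proof of Lemma \ref{lem:dual}}
\textbf{One level.} Let $C=8b$, and consider the $d+1$ nodes $1,C,4C,\dots,d^2C=K$. Lagrange interpolation gives numbers $\theta_k$, one for each node $k$, with $p(0)=\sum_k\theta_kp(k)$ for all polynomials $p$ of degree at most $d$. Here $\theta_1=\prod_{j\le d}Cj^2/(Cj^2-1)>0$, and
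\[
|\theta_{Cj^2}|=\frac1{Cj^2-1}\prod_{i\in[d]\setminus\{j\}}\frac{i^2}{|i^2-j^2|}
=\frac1{Cj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{(C-1)j^2}.
\]
Thus $\sum_j|\theta_{Cj^2}|\le\pi^2/(3(8b-1))\le1/(2b)$.

Define $\psi$ on the subsets $T$ of $[K]$ as follows: $\psi(\emptyset)=1$; $\psi(T)=-\theta_k/\binom Kk$ if the size $k$ of $T$ is a node; and $\psi(T)=0$ otherwise. Suppose that $\phi(T)$ depends on the membership of at most $d$ elements. Its average over the sets of size $k$ is a polynomial in $k$ of degree at most $d$, so
\begin{equation}\label{eq:psi}
\sum_T\psi(T)\phi(T)=0 .
\end{equation}
The positive values of $\psi$ on nonempty sets sum to at most $1/(2b)$. Taking $\phi=1$ shows that the negative values have total magnitude at most $1+1/(2b)$.

\textbf{All levels.} For $|a|<L$, let $a^T$ be obtained from $a$ by setting the coordinates in $T$ to $|a|+1$. Let $\psi_a=\sum_T\psi(T)\delta_{a^T}$, where $\delta$ denotes a point mass. By \eqref{eq:psi}, each $\psi_a$ satisfies (i). Hence so does
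\[
c=\sum_{|a|<L}(-1)^{|a|}\lambda(a)\,\psi_a
\]
for any coefficients $\lambda$. We choose nonnegative coefficients level by level, starting with $\lambda(0)=1$. For $|a|=\ell\ge1$, let $\pi^+(a)$ be the sum of $\lambda(a')|\psi(T)|$ over the pairs with $|a'|=\ell-1$, $(a')^T=a$ and $\psi(T)>0$. Define $\pi^-(a)$ likewise with $\psi(T)<0$. Set
\[
\lambda(a)=\pi^+(a)+\frac{b^{-\ell}}{2|\mathcal A|}\quad\text{if }\ell<L,\qquad\qquad\lambda(a)=0\quad\text{if }\ell=L .
\]
Then $c(0)=1$ and $(-1)^\ell c(a)=\lambda(a)-\pi^+(a)+\pi^-(a)$, which proves (ii).

Let $\Lambda_\ell=\sum_{|a|=\ell}\lambda(a)$. We have $\Lambda_0=1$ and $\Lambda_\ell\le\Lambda_{\ell-1}/(2b)+b^{-\ell}/2$, so $\Lambda_\ell\le b^{-\ell}$ by induction. On level $\ell$, the values $\pi^-(a)$ therefore sum to at most $(1+\frac1{2b})b^{1-\ell}$. The values $|\lambda(a)-\pi^+(a)|$ sum to at most $b^{-\ell}/2$, both for $\ell<L$ and for $\ell=L$. The total is at most $(1+1/b)b^{1-\ell}$, which proves (iii). Since $2^K\le|\mathcal A|$, the recursion takes time $\poly(|\mathcal A|)$. \hfill\qed

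\subsection{Proof of Theorem \ref{thm:sq}}
We first mask the certificate with a random polynomial, as in secret sharing \citep{shamir}. We then hide each slot among decoys, as in pattern matrices \citep{sherstov}, and finish with the standard correlation argument \citep{bfjkmr}.

Take $b=2$ in case (a) and $b=d$ in case (b). Apply Lemma~\ref{lem:dual} with $L=1+\lceil d\log n/\log b\rceil$, so that $b^{1-L}\le n^{-d}$. Let $K'=K+d\le9\log^3n$. Choose a prime $Q$ with $\max(K',L+1)\le Q\le\log^4n$, and regard levels as elements of $\F_Q$. For $a\in\mathcal A$, define
\[
H(a)=(-1)^{|a|}\ \text{ in case (a)},\qquad H(a)=\frac{\sum_i(-3K)^{a_i}}{\sum_i(3K)^{a_i}}\ \text{ in case (b)}.
\]
In case (b), the coordinates below the highest level have total weight at most one third of that of a highest coordinate. Hence $1/2\le(-1)^{|a|}H(a)\le1$ in both cases.

\textbf{The masked pattern.} Let $A=|c/H|$ and $Z=\sum_aA(a)\ge1$. Draw $a^*$ with probability $A(a^*)/Z$. Independently, draw a uniform polynomial $P$ of degree less than $d$ over $\F_Q$. Define $\omega=(a,z)\in\F_Q^K\times\F_Q^d$ by
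\[
a_i=a_i^*+P(i),\qquad z_j=P(K+j).
\]
If $P=0$, draw $y$ with mean $c(a^*)/A(a^*)$. Otherwise, draw $y$ uniformly. Since $z=0$ exactly when $P=0$, the conditional mean $F^\circ=\E[y\mid\omega]$ equals $c(a)/A(a)$ when $z=0$ and vanishes otherwise.

This law has two properties. First, \emph{any $d$ coordinates of $\omega$, together with $y$, are uniform}. The coordinates are uniform because any $d$ values of $P$ are. Moreover, for any function $\phi$ of these coordinates, Lemma~\ref{lem:dual}(i) gives $\E[y\phi]=Q^{-d}Z^{-1}\sum_ac(a)\phi(a,0)=0$.

Second, on the support of $A$ we have $|c/A|=|H|\ge1/2$, and $c/A=H$ below level $L$. Since $\Pr[|a^*|=L]\le3n^{-d}$ by Lemma~\ref{lem:dual}(iii),
\begin{equation}\label{eq:close}
\E|F^\circ|\ge Q^{-d}/2,\qquad\E\big|F^\circ-H(a)\one[z=0]\big|\le6n^{-d}.
\end{equation}

\textbf{Hiding the slots.} Let $M=\lfloor n/(K'Q)\rfloor$, so that $K'Q/M\le n^{-1/2}$ for large $n$. The input $\x$ is the one-hot encoding of a $K'\times M$ array over $\F_Q$, padded with zeros. For a secret $f\in[M]^{K'}$, entry $(i,f_i)$ holds $\omega_i$, and all other entries are independent and uniform. Let $p_f$ be the density of the array and the label, and let $\E_0$ denote expectation when both are uniform.

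Suppose that $f$ and $f'$ agree in exactly $j$ rows. Under $\E_0$, the variables $p_f$ and $p_{f'}$ are independent given $y$ and the $j$ shared entries. Both have conditional mean equal to the marginal density $\bar p\le2Q^j$ of these variables. Thus $\E_0[(p_f-1)(p_{f'}-1)]=\E_0\bar p^2-1$. This lies in $[0,2Q^j]$, and it is zero for $j\le d$ by the first property. The largest eigenvalue of a Gram matrix is at most its largest absolute row sum. Hence every $\phi$ with $|\phi|\le1$ satisfies
\begin{equation}\label{eq:gram}
M^{-K'}\sum_f\big(\E_0[(p_f-1)\phi]\big)^2\le\sum_{j>d}\binom{K'}jM^{-j}\,2Q^j\le2\sum_{j>d}n^{-j/2}\le n^{-d/2}.
\end{equation}

\textbf{The target $F_f$.} In case (a), start with the $d$ literals $z_j\neq0$, each with value $0$. Continue with the literals $a_i=\ell$, for $\ell=L,\dots,0$ and $i\in[K]$, with value $(-1)^\ell$. End with the constant literal and value $1$. This list has $d+K(L+1)+1\le17d^3\log n$ rules, and it equals $H(a)\one[z=0]$ almost surely.

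In case (b), give the feature $a_i=\ell$, for $\ell\le L$, weight $n^{d+1}(3K)^\ell$ and value $(-1)^\ell$. Give each feature indicating a nonzero value of some $z_j$ weight $n^{2d+2}(3K)^L$ and value $0$. Give all other features weight $1$ and value $0$. This head is almost surely within $n^{-d}$ of $H(a)\one[z=0]$. Its logit range is $(2d+2)\ln n+L\ln(24d^3)\le8d\log n$ for large $n$.

Let $\mathcal D_f$ have the input marginal of $p_f$ and conditional label mean $F_f$. By \eqref{eq:close}, $\E|F_f-F^\circ|\le7n^{-d}$. The expectations of any query under $\mathcal D_f$ and $p_f$ therefore differ by at most $7n^{-d}\le\tau/2$, where $\tau=n^{-d/8}$.

\textbf{The lower bound.} Consider an algorithm with at most $n^{d/8}$ queries of tolerance at least $\tau$. Fix its randomness, answer each query $\phi$ by $\E_0\phi$, and let $h$ be its output. Add the query $yh(\x)$, for which $\E_0[yh]=0$. By \eqref{eq:gram} and Markov's inequality, all the answers are within $\tau$ of their values under $\mathcal D_f$, except for a fraction $(n^{d/8}+1)\cdot4n^{-d/4}=o(1)$ of the secrets. For the remaining secrets the run is valid and
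\[
\E[yh]\le\tau<\tfrac12(\log n)^{-4d}-7n^{-d}-2\eps\le\E|F_f|-2\eps ,
\]
so \eqref{eq:rule} fails. Averaging over the randomness, there is a secret on which the success probability is $o(1)$. \hfill\qed

\subsection{Proof of Theorem \ref{thm:lpn}}
We follow the usual pattern for representation-independent hardness, as in \citet{dv}. We transform oracle samples into examples. Uniform samples will give labels independent of the inputs, while noisy parities will give examples that are extremely close to those of a list.

\textbf{Parameters.} Let $\rho=1-2\eta$, $d=\lceil(N/\log N)^{1/4}\rceil$ and $m=\lceil N/d\rceil$. Let $2^t$ be the least power of two above $N$. Apply Lemma~\ref{lem:dual} with $b=2$ and $L=2^t-1\ge N$. Then $K=16d^2$, and writing levels in binary identifies $\mathcal A$ with $\F_2^{Kt}$. Define
\[
A(a)=2|\mathcal A|\,(-2)^{|a|}c(a)\quad\text{if }|a|<L,\qquad\qquad A(a)=1\quad\text{if }|a|=L .
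\]
Parts (ii) and (iii) of the lemma give $1\le A\le6|\mathcal A|$. Let $k=O(Kt)$ be the least integer with $(1+\rho)^k\ge1+12|\mathcal A|^2$, and let
\[
B(a)=\frac{2(A(a)-1)}{(1+\rho)^k-1}.
\]
Then $B\ge0$ and $\sum_aB(a)\le1$. Note that $Kt+kd=O(d^3\log N)=O(m)$ and $m=\Theta(N^{3/4}(\log N)^{1/4})$.

\textbf{Hidden bits.} Append uniform coordinates to each $\w$, and zeros to $f$, to reach dimension $dm$. Identify $\F_2^{dm}$, linearly over $\F_2$, with the polynomials of degree less than $d$ over $\F=\F_{2^m}$. Fix distinct $\alpha_1,\dots,\alpha_K\in\F$.

An example has $Kt+kd$ hidden bits $\omega=(a,z)$, and each bit $e$ has a location $\alpha(e)\in\F$. The $t$ bits of slot $a_i$ all have location $\alpha_i$. The mask $z$ consists of $k$ disjoint groups $G_1,\dots,G_k$, each with $d$ bits at locations $\alpha_1,\dots,\alpha_d$. For each bit $e$, the reduction chooses an $\F_2$-affine function $g_e:\F\to\F_2$, and
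\[
\omega_e=g_e\big(f(\alpha(e))\big).
\]
The reduction knows $g=(g_e)_e$ but not $\omega$. For every $f$, a uniform $g$ gives a uniform $\omega$, because the constant terms are uniform.

The input $\x$ lists what the hidden values would be under every guess $\beta\in\F$. It has a feature $g_e(\beta)$ for each mask bit $e$ and each $\beta$. For each slot $i$, level $\ell$ and guess $\beta$, it has a feature indicating that the $t$ functions of slot $i$, evaluated at $\beta$, spell $\ell$. Thus $n=2^m(kd+K2^t)=2^{O(m)}$. For fixed $f$, each of the tests $z_e=1$ and $a_i=\ell$ is one feature of $\x$.

\begin{lemma}\label{lem:hint}
Let $I_0\subseteq I$ be sets of bits, where $I_0$ consists of $d$ bits with distinct locations. Let $\sigma\in\{\pm1\}$ and the functions $g_e$, $e\in I\setminus I_0$, be given. From one oracle sample we can efficiently draw $(g_e)_{e\in I_0}$ so that it has density $1+\rho\sigma\chi_I(\omega)$ if the oracle is a noisy parity, and is uniform if the oracle is uniform.
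\end{lemma}
\begin{proof}
Write $\sigma=(-1)^\iota$. From the sample $(\w,\zeta)$, form the affine function $\Gamma(f')=\langle\w,f'\rangle+\zeta+\iota$ on $\F_2^{dm}$. For the uniform oracle, $\Gamma$ is uniform. For a noisy parity, its linear part is uniform and $\Gamma(f)+\iota$ is the noise bit, so its density is $1+\rho\sigma(-1)^{\Gamma(f)}$.

Consider the affine map that sends $(g_e)_{e\in I_0}$ to the function $f'\mapsto\sum_{e\in I}g_e(f'(\alpha(e)))$. Evaluation at $d$ distinct points is a linear bijection from the polynomials of degree less than $d$ to $\F^d$. The map is therefore onto the affine functions of $f'$, and its fibers have equal size. Output a uniform preimage of $\Gamma$, found by linear algebra. Then $(-1)^{\Gamma(f)}=\chi_I(\omega)$, which proves the claim.
\end{proof}

\textbf{Generating an example.} Draw $y$ uniformly. Then run one of the following two procedures, each with probability $1/2$.

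\emph{The numerator.} Expand $c(a)\one[z=0]=\sum_I\hat c_I\chi_I(\omega)$. The Fourier coefficients of the indicator of a point have total absolute value one, so $\sum_I|\hat c_I|\le\sum_a|c(a)|\le4$. By Lemma~\ref{lem:dual}(i), $\hat c_I=0$ unless $I$ meets more than $d$ of the $K$ slots. Choose $I$ with probability $|\hat c_I|/4$; with the remaining probability, output a uniform $g$. Given $I$, choose $I_0\subseteq I$ with $d$ bits from distinct slots, draw all functions outside $I_0$ uniformly, and apply Lemma~\ref{lem:hint} with $\sigma=y\,\mathrm{sign}(\hat c_I)$. For a noisy parity, the density of $(g,y)$ is
\begin{equation}\label{eq:num}
1+\frac\rho4\,y\,c(a)\one[z=0].
\end{equation}

\emph{The denominator.} Choose $a^*$ with probability $B(a^*)$; with the remaining probability, output a uniform $g$. Given $a^*$, draw the functions of all slot bits uniformly. Independently for each $j\in[k]$, choose a uniform subset $I_j$ of the slot bits, and apply Lemma~\ref{lem:hint} to a fresh sample with $I_0=G_j$, $I=I_j\cup G_j$ and $\sigma=\chi_{I_j}(a^*)$. The average of $\chi_{I_j}(a^*)\chi_{I_j}(a)$ over $I_j$ is $\one[a=a^*]$. For a noisy parity, the density given $a^*$ is thus $\prod_j(1+\rho\one[a=a^*]\chi_{G_j}(z))$. Averaging over $a^*$ gives
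\begin{equation}\label{eq:den}
1+B(a)\Big(\prod_{j=1}^k\big(1+\rho\chi_{G_j}(z)\big)-1\Big).
\end{equation}

All probabilities above are rational and can be computed in time $2^{O(m)}$. In that time they can also be sampled with error $2^{-N}$, which is negligible below. For the uniform oracle, both procedures give a uniform $(g,y)$.

\textbf{The examples come from a list.} Suppose that the oracle is a noisy parity. The density of $(g,y)$ is the average of \eqref{eq:num} and \eqref{eq:den}. When $z\ne0$, it does not depend on $y$. When $z=0$, the definition of $B$ shows that it equals $A(a)+\rho\,y\,c(a)/8$. Since $g$ determines $\x$, and $\x$ determines $\omega$ for the fixed secret $f$,
\[
\E[y\mid\x]=\frac{\rho\,c(a)}{8A(a)}\,\one[z=0].
\]
Let $\gamma=\rho/(16|\mathcal A|)$, and define
\[
F(\x)=\gamma\,(-1/2)^{|a|}\,\one[z=0].
\]
This is a list. It first tests the mask bits, with value $0$, and then the features $a_i=\ell$ for $\ell=L,\dots,0$, with value $\gamma(-1/2)^\ell$. Its final constant rule is never reached, and we give it value $\gamma$. It has $s=kd+K2^t+1=O(N^{3/2})=O(\log^2n)$ rules. By the definition of $A$, we have $F=\E[y\mid\x]$ whenever $|a|<L$. At level $L$ we have $|c(a)|\le3\cdot2^{-L}$, so the two differ by at most $2^{-N}$.

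For the statement about heads, give the feature of rule $r<s$ weight $(n2^N)^{s-r}$ and the value of that rule. Give all other features weight $1$ and value $0$. The first rule that fires then receives all but a fraction $2^{-N}$ of the attention. This head is within $2\cdot2^{-N}$ of the list, and its logit range is $\poly(N)\le n$. In either case, we have a target $\widetilde F$ in the learner's class with $|\widetilde F-\E[y\mid\x]|\le3\cdot2^{-N}$ on all generated inputs.

\textbf{The test.} Let $\eps=\gamma2^{-Kt-kd}/5$, so that $1/\eps=2^{O(m)}$. The pattern $\omega=0$ has probability $A(0)2^{-Kt-kd}\ge2^{-Kt-kd}$. Hence $\E|F|\ge5\eps$, and $\E|\widetilde F|\ge4\eps$ for large $N$.

Run the learner with accuracy $\eps$ on generated examples, and let $h$ be its output. Accept if the average of $yh(\x)$ over $\lceil\eps^{-3}\rceil$ fresh examples is at least $\eps$. Reject otherwise, or if the learner or $h$ exceeds the time bound. This takes time $2^{O(m)}$.

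For the uniform oracle $\E[yh]=0$, so by Chebyshev's inequality the test accepts with probability $o(1)$. For a noisy parity, the training set is within total variation $2^{O(m)-N}=o(1)$ of one labeled according to $\widetilde F$. By \eqref{eq:rule}, with probability at least $2/3-o(1)$ we have $\E[yh]\ge2\eps-O(2^{-N})$ on generated examples. In that event the test accepts with probability $1-o(1)$. Repeating the test therefore solves LPN in time $2^{O(N^{3/4}(\log N)^{1/4})}$. \hfill\qed

\end{document}
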